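# A short proof of the high-dimensional Wilks phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract** Boucheron and Massart showed that, in bounded contrast minimization, the empirical excess risk obeys a Bernstein-like inequality around its mean. Its variance factor is governed by the local complexity of the model and its scale factor by the noise conditions. Their proof combines Talagrand's inequality, moment inequalities for functions of independent variables, symmetrization and contraction. This paper proves the same theorem, under the same assumptions and with explicit constants, without any of these tools. An elementary induction bounds the logarithmic Laplace transform of a supremum by the expectation of a perturbed supremum. That expectation is convex in the perturbation, so one estimate of it controls both tails.

**Keywords** Wilks phenomenon · Empirical excess risk · Suprema of empirical processes · Concentration inequalities

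**Mathematics Subject Classification** 60E15 · 62G08 · 62H30

## 1 Introduction

In a smooth parametric model of dimension $m$, twice the gap between the maximal log-likelihood and the log-likelihood at the true parameter is asymptotically $\chi^2_m$-distributed. This is the theorem of Wilks [19], for which Fan et al. [7] found non-parametric counterparts. One feature of the limit makes sense at a fixed sample size: its centered $L_q$ norms are at most of order $\sqrt{mq}+q$.

Boucheron and Massart [5] established a bound of this shape in statistical learning. One observes independent pairs $U_i=(X_i,Y_i)$, $i\le n$, with common law $P$ and empirical distribution $P_n$. Given a bounded loss $\ell$, a predictor $f$ has risk $R(f)=P\ell(f(X),Y)$ and empirical risk $R_n(f)=P_n\ell(f(X),Y)$. If $\bar f$ minimizes $R$ over a model $\mathcal F$, the counterpart of the Wilks statistic is the unnormalized *empirical excess risk*

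$$Z=n\sup_{f\in\mathcal F}\big(R_n(\bar f)-R_n(f)\big).$$

The main result of [5], Theorem 5 there, bounds $\|Z-\mathbb EZ\|_q$ for all $q\ge2$. Such bounds support the data-driven calibration of penalties [2]. Later developments are surveyed by Arlot [1]; they include the concentration results of van de Geer and Wainwright [17] for the true excess risk. We know of no earlier alternative proof of the theorem in its full generality.

The argument in [5] tracks the empirical risk minimizer. The moment inequalities of [4] reduce the problem to bounding all moments of the $L_2(P)$ and $L_2(P_n)$ norms of its relative loss. The first norm is handled by tail bounds for the excess risk, which come from Talagrand's inequality [6,15] applied to a reweighted process. The second requires a further application of that inequality, to squared losses, together with symmetrization and contraction.

The proof given here never locates the minimizer, and no empirical $L_2$ norm appears. We embed $Z=Z_0$ in a family of suprema $Z_\lambda$, convex in $\lambda$, and show that

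$$\log\mathbb Ee^{\lambda Z}\le\lambda\,\mathbb EZ_\lambda\qquad\text{for }|\lambda|\le1/4.$$

By convexity, an upper bound on $\mathbb EZ_t$ at a single point $t>0$ then yields concentration around the exact mean, on both sides. No result is imported beyond Jensen's inequality and Fubini's theorem.

The ingredients have precedents. The displayed inequality is an analogue, for bounded variables, of the Gaussian bound $\mathbb E\exp\sup_s(\xi_s-\mathbb E\xi_s^2/2)\le\exp\mathbb E\sup_s\xi_s$, which Vitale [18] derived from the Wills functional. Its form, and the passage from one variable to $n$, are those of infimum-convolution inequalities (Maurey [12], Bobkov and Götze [3]). The closest work in method is that of Samson [14], who applied such inequalities to suprema of sums of independent variables. Carrying an arbitrary drift through an induction is familiar from the proof of the contraction principle [10]. Our perturbation is modelled on the variance factor of Rio [13] and Bousquet [6], and a related compensated process was used by Klein and Rio [9] for left tails. The idea that a negative drift can absorb a variance term underlies the concentration inequality of Kanade et al. [8] for offset processes. Finally, slicing a model by excess risk is the classical peeling device [11,16].

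Section 2 recalls the assumptions. Section 3 proves the comparison inequality and deduces a bound on the Laplace transform of $Z-\mathbb EZ$. The theorem of Boucheron and Massart follows in Sect. 4. Section 5 and the appendix are illustrations and play no part in the proof.

## 2 Notation and background

The setting is that of [5]. Let $f^*$ minimize the risk among all measurable predictors; it need not belong to $\mathcal F$. The *relative loss* of $f$ is

$$h(x,y)=\ell(\bar f(x),y)-\ell(f(x),y).$$

We write $\mathcal H$ for the class of relative losses of the elements of $\mathcal F$, and $h^*$ for the relative loss of $f^*$. Thus $0\in\mathcal H$, every $h\in\mathcal H$ has $Ph\le0$, the model bias is $Ph^*\ge0$, and

$$Z=n\sup_{h\in\mathcal H}P_nh .$$

As in [5], boundedness is normalized by $|h|\le1$ for all $h\in\mathcal H$, so that $0\le Z\le n$. Also as in [5], $\mathcal H$ has a countable subset that is dense for pointwise convergence. Passing to this subset, with $0$ adjoined, leaves $Z$ unchanged and preserves the assumptions below. We therefore take $\mathcal H$ countable.

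Let $\mathcal C_1$ be the set of continuous non-decreasing functions $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(x)/x$ non-increasing and $\phi(1)\ge1$. Every such function satisfies

$$\phi(ax)\le a\,\phi(x)\quad\text{for }a\ge1,\qquad\qquad\phi(x)\ge x\wedge1.\tag{1}$$

Let $d$ be a pseudo-distance on predictors such that, for each $f\in\mathcal F$ with relative loss $h$,

$$P(h^*-h)^2\le d^2(f,f^*).\tag{2}$$

**Assumption 1** (*Complexity*) For some $\psi\in\mathcal C_1$ and every $\rho>0$ with $\psi(\rho)\le\sqrt n\rho^2$,

$$\sqrt n\;\mathbb E\sup_{f\in\mathcal F:\;d(f,\bar f)\le\rho}\Big|(P_n-P)\big(\ell(f(X),Y)-\ell(\bar f(X),Y)\big)\Big|\le\psi(\rho).$$

**Assumption 2** (*Noise conditions*) For some $\omega\in\mathcal C_1$ and every $f\in\mathcal F$,

$$d(f,f^*)\le\omega\Big(\sqrt{R(f)-R(f^*)}\Big).$$

We denote by $r_*$ the positive solution of $\sqrt n\,r^2=\psi(\omega(r))$.

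## 3 The Laplace transform of the empirical excess risk

### 3.1 A generic comparison inequality

For a bounded measurable function $h$ and a real number $\lambda$, set

$$h_\lambda=(1+4\lambda)(h-Ph)+\lambda Ph^2 .$$

In particular $h_0=h-Ph$.

**Theorem 1** *Let $\mathcal G$ be a non-empty countable class of measurable functions with values in $[-1,1]$. Let $c:\mathcal G\to\mathbb R$ be a bounded function, called the drift, and put*

$$Z_\lambda=\sup_{h\in\mathcal G}\Big\{c(h)+\sum_{i=1}^nh_\lambda(U_i)\Big\}.$$

*Then, for $|\lambda|\le1/4$,*

$$\log\mathbb Ee^{\lambda Z_0}\le\lambda\,\mathbb EZ_\lambda .$$

*Proof* We argue by induction on $n$, for all drifts at once.

Let $n=1$ and $F=\sup_h(c(h)+h_0)$. After adding a constant to $c$, we may assume that $PF=0$. Each $h_0$ has oscillation at most $2$, and hence so does $F$. These functions are centered, so $|h_0|\le2$ and $|F|\le2$.

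Fix $h\in\mathcal G$. The function $F+h_0$ is centered and at most $4$, while $F-h_0-c(h)$ is non-negative. Therefore

$$PF^2-Ph_0^2=P\big[(F+h_0)(F-h_0-c(h))\big]\le4P\big[F-h_0-c(h)\big]=-4c(h).\tag{3}$$

It follows that $Ph^2-4c(h)\ge PF^2$ for *every* $h\in\mathcal G$. Insert this in the identity

$$c(h)+h_\lambda=(1+4\lambda)\big(c(h)+h_0\big)+\lambda\big(Ph^2-4c(h)\big),\tag{4}$$

take the supremum over $h$, and integrate. As $1+4\lambda\ge0$ and $PF=0$, we obtain $\mathbb EZ_\lambda\ge\lambda PF^2$ if $\lambda\ge0$, and $\mathbb EZ_\lambda\le\lambda PF^2$ if $\lambda\le0$. In both cases, since $e^x\le1+x+x^2$ on $[-1,1]$,

$$\log Pe^{\lambda F}\le\lambda^2PF^2\le\lambda\,\mathbb EZ_\lambda .$$

Now let $n\ge2$. Write $\mathbb E'$ for integration over $U_1,\dots,U_{n-1}$ and $\mathbb E_n$ for integration over $U_n$. Set

$$M=\sup_{h\in\mathcal G}\Big\{c(h)+\sum_{i<n}h_0(U_i)+h_\lambda(U_n)\Big\},\qquad\Lambda=\log\mathbb E'e^{\lambda M}.$$

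The one-variable case, with drift $c(h)+\sum_{i<n}h_0(U_i)$, gives $\mathbb E_ne^{\lambda Z_0}\le e^{\lambda\mathbb E_nM}$. The induction hypothesis, with drift $c(h)+h_\lambda(U_n)$, gives $\Lambda\le\lambda\mathbb E'Z_\lambda$. By Jensen's inequality and Fubini's theorem,

$$\mathbb Ee^{\lambda Z_0}\le e^{\mathbb E_n\Lambda}\;\mathbb E'e^{\mathbb E_n(\lambda M-\Lambda)}\le e^{\mathbb E_n\Lambda}\;\mathbb E_n\mathbb E'e^{\lambda M-\Lambda}=e^{\mathbb E_n\Lambda}\le e^{\lambda\mathbb EZ_\lambda}.\qquad\square$$

### 3.2 Localization and Laplace transform upper bounds

We return to the loss class $\mathcal H$. In the next statement, $D$ should be read as a number of degrees of freedom and $B$ as a noise parameter.

**Proposition 1** *Let $B\ge1$ and $D\ge64B$. For integers $j\ge1$, put*

$$\mathcal H_j=\{h\in\mathcal H:\,-nPh\le jD\},\qquad W_j=n\sup_{h\in\mathcal H_j}(P_n-P)h,$$

*and assume that for all $j$*

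$$\sup_{h\in\mathcal H_j}nPh^2\le jBD,\qquad\mathbb EW_j\le jD/6.\tag{5}$$

*Then*

$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le8BD\lambda^2\qquad\text{for }-\frac14\le\lambda\le\frac1{8B},\tag{6}$$

*and, for all $q\ge2$,*

$$\|Z-\mathbb EZ\|_q\le\max\big(4\sqrt{BDq},\;12Bq\big).\tag{7}$$

*Proof* Define $Z_\lambda$ as in Theorem 1 with $\mathcal G=\mathcal H$ and $c(h)=nPh$, so that $Z_0=Z$. Let $t=1/(8B)$. We first show that $\mathbb EZ_t\le D$.

We have $1+4t\le3/2$, and $W_j\ge0$ because $0\in\mathcal H_j$. Hence

$$\sum_{i=1}^nh_t(U_i)\le\frac32W_j+\frac{jD}8\qquad\text{for }h\in\mathcal H_j.\tag{8}$$

Theorem 1, applied to $\mathcal H_j$ with zero drift, thus gives $\log\mathbb Ee^{tW_j}\le3tjD/8$. By Jensen's inequality, and since $tD/8\ge1$,

$$\exp\Big(t\,\mathbb E\sup_{j\ge1}\big(W_j-jD/2\big)\Big)\le\sum_{j\ge1}\mathbb Ee^{t(W_j-jD/2)}\le\sum_{j\ge1}e^{-j}<1.\tag{9}$$

Given $h\in\mathcal H$, let $j$ be the smallest index with $h\in\mathcal H_j$. Then $nPh\le D-jD$. Adding this to (8) and taking suprema, we get

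$$Z_t\le D+\frac32\sup_{j\ge1}\big(W_j-jD/2\big).$$

By (9), the last term has negative expectation. So $\mathbb EZ_t\le D$.

The map $\lambda\mapsto\mathbb EZ_\lambda$ is convex, being the expectation of a supremum of affine functions. Its difference quotients at $0$ are therefore non-decreasing. For non-zero $\lambda\in[-1/4,t]$, Theorem 1 and $\mathbb EZ_0\ge0$ yield

$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\lambda^2\,\frac{\mathbb EZ_\lambda-\mathbb EZ_0}\lambda\le\lambda^2\,\frac{\mathbb EZ_t-\mathbb EZ_0}t\le8BD\lambda^2 .$$

This is (6). Finally, take $\lambda=t\wedge\sqrt{q/(8BD)}$ in the elementary bound $|x|^q\le(q/(e\lambda))^q(e^{\lambda x}+e^{-\lambda x})$. Together with (6), it gives $\mathbb E|Z-\mathbb EZ|^q\le2(q/\lambda)^q$, which implies (7). $\square$

## 4 Higher moments

It remains to read $B$ and $D$ off the assumptions. The result is Theorem 5 of [5], with $\kappa=64$.

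**Theorem 2** *Under Assumptions 1 and 2, for all $q\ge2$,*

$$\|Z-\mathbb EZ\|_q\le64\sqrt n\,\Big(\omega\big(\sqrt{Ph^*}\big)+\omega(r_*)\Big)\,q^{1/2}+24\sqrt n\;\omega\Big(\frac{\omega(r_*)}{\sqrt n\,r_*}\Big)\,q .$$

*Proof* Put $r=r_*\vee\sqrt{Ph^*}$, so that $\omega(r)\le\omega(\sqrt{Ph^*})+\omega(r_*)$.

If $\omega(r)\ge1$, it is enough to show that $\|Z-\mathbb EZ\|_q\le32\sqrt{nq}$. Since $nPh^2\le n$ and $W_j\le2n$, condition (5) holds with $B=1$ and $D=64n$. The claim follows from (7) when $q\le n$, and from $0\le Z\le n$ when $q>n$.

Assume from now on that $\omega(r)<1$. For $s\in\{r_*,r\}$, (1) gives

$$s\le\omega(s)\le\psi(\omega(s))\le\frac s{r_*}\,\psi(\omega(r_*))\le\sqrt n\,s^2.\tag{10}$$

Choose

$$B=2\,\omega^2(r)/r^2,\qquad D=128\,nr^2 .$$

By (10), $B\ge1$ and $D\ge64B$.

To check (5), let $h\in\mathcal H_j$ be the relative loss of $f$. Then $R(f)-R(f^*)=Ph^*-Ph\le(1+128j)r^2\le144jr^2$. By Assumption 2 and (1),

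$$d(f,f^*)+d(\bar f,f^*)\le\omega(12\sqrt j\,r)+\omega(r)\le\rho_j,\qquad\text{where }\rho_j=13\sqrt j\,\omega(r).$$

By the triangle inequality and (2), both $d(f,\bar f)$ and $\sqrt{Ph^2}$ are at most $\rho_j$. In particular,

$$nPh^2\le169\,jn\,\omega^2(r)\le jBD.$$

Moreover, (1) and (10) show that $\psi(\rho_j)\le13\sqrt{jn}\,r^2\le\sqrt n\rho_j^2$. Assumption 1 therefore applies at radius $\rho_j$, and

$$\mathbb EW_j\le\sqrt n\,\psi(\rho_j)\le13\sqrt j\,nr^2\le jD/6 .$$

So (5) holds, and (7) gives

$$\|Z-\mathbb EZ\|_q\le64\sqrt n\,\omega(r)\,q^{1/2}+24\,\frac{\omega^2(r)}{r^2}\,q.\tag{11}$$

To conclude, let $\varepsilon=\omega(r_*)/(\sqrt n\,r_*)$. By (10), $\varepsilon\le r_*\le r$. As $\omega(x)/x$ is non-increasing,

$$\frac{\omega^2(r)}{r^2}\le\frac{\omega(r_*)}{r_*}\cdot\frac{\omega(\varepsilon)}\varepsilon=\sqrt n\,\omega(\varepsilon).\qquad\square$$

*Remark 1* Inequality (11) holds in both cases of the proof, and its scale factor can be smaller than the one in [5]. For instance, let $Ph^*=0$, $\omega(x)=x^\theta$ with $0<\theta<1$, and $\psi(x)=\sqrt m\,x$ with $m\ge1$. Then $\sqrt n\,\omega(\varepsilon)$ equals $m^{(1-\theta)/2}\,\omega^2(r)/r^2$.

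*Remark 2* The left tail needs no scale term. In Proposition 1, Jensen's inequality and Theorem 1 give $\mathbb EZ\le\mathbb EZ_t\le D$. For $\lambda<-1/4$ we then have $\lambda(Z-\mathbb EZ)\le|\lambda|D\le8BD\lambda^2$, so (6) holds for all negative $\lambda$. In both cases of the proof of Theorem 2, $BD\le256\,n\,\omega^2(r)$. Markov's inequality yields

$$\mathbb P\{Z\le\mathbb EZ-x\}\le\exp\Big(-\frac{x^2}{2^{13}\,n\,\omega^2(r)}\Big)\qquad\text{for all }x>0.$$

## 5 Application: classification under a margin condition

We recover the moment bound of [5, Sect. 5]. Take labels in $\{-1,1\}$, the classification loss, and $d^2(f,f')=P\{f(X)\ne f'(X)\}$. Let $\mathcal F$ have Vapnik–Chervonenkis dimension $V\ge1$ and contain $f^*$. Suppose that $|\mathbb E[Y\mid X]|\ge\beta>0$ almost surely.

Then $R(f)-R(f^*)\ge\beta d^2(f,f^*)$, so Assumption 2 holds with $\omega(x)=x/\sqrt\beta$. By the computations of Massart and Nédélec [11], Assumption 1 holds with $\psi(x)=Kx\sqrt{V(1+\log(x^{-1}\vee1))}$ for a universal constant $K\ge1$.

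The equation defining $r_*$ shows first that $nr_*^2\ge V/\beta$. Substituting this bound in the logarithm gives $nr_*^2\le K^2VL/\beta$, where $L=1+\log((n\beta^2/V)\vee1)$. Theorem 2 now reads

$$\|Z-\mathbb EZ\|_q\le\frac{64K\sqrt{VLq}+24q}{\beta}\qquad\text{for }q\ge2.$$

Up to constants, this is the moment bound for a Gamma distribution with shape parameter $VL$ and scale parameter $1/\beta$.

## Appendix: Relation with Talagrand's inequality

Talagrand's inequality was not needed because the proof of Theorem 1 also proves it, even with Bousquet's constants. Let $\mathcal G$ be a countable class of *centered* functions with values in $[-1,1]$. Put $S=\sup_h\sum_ih(U_i)$ and $\sigma^2=\sup_hPh^2$. For $\lambda>0$, let $\tau=(e^\lambda-\lambda-1)/\lambda$, and redefine $h_\lambda$ as $(1+2\tau)h+\tau Ph^2$, keeping $h_0=h$.

In the one-variable step, $c(h)\le PF=0$ for every $h$, so $F\le1$ and $F+h\le2$. Hence (3) holds with $2$ in place of $4$. Identity (4) becomes

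$$c(h)+h_\lambda=(1+2\tau)\big(c(h)+h\big)+\tau\big(Ph^2-2c(h)\big),$$

and gives $\mathbb EZ_\lambda\ge\tau PF^2$. Since $e^{\lambda x}\le1+\lambda x+\lambda\tau x^2$ for $x\le1$, we again have $\log Pe^{\lambda F}\le\lambda\mathbb EZ_\lambda$. The induction is unchanged. With zero drift, $Z_\lambda\le(1+2\tau)S+\tau n\sigma^2$, and therefore

$$\log\mathbb Ee^{\lambda(S-\mathbb ES)}\le(e^\lambda-\lambda-1)\,(2\,\mathbb ES+n\sigma^2),$$

which is the bound of [6].
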